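Claude

*Autonomous unpublished manuscript*

UDC 513.88+519.3

MATHEMATICS

# EXISTENCE OF MINIMA ON ALL BOUNDED CLOSED CONVEX SETS, WITH AND WITHOUT REFLEXIVITY

**Abstract.** Suppose that a nonconstant continuous functional on a Banach space attains its minimum on every nonempty bounded closed convex set. We prove that the space is reflexive if the functional is locally uniformly continuous, or has finite directional derivatives, or has only one minimum point on each such set. Neither convexity nor coercivity is assumed. Some additional hypothesis is needed: every separable Banach space carries a continuous functional for which every minimizing sequence, on every nonempty closed convex set, has a norm-convergent subsequence. These results sharpen Polyak's existence criterion and its converse.

Throughout, $E$ is a real Banach space, $Q\subset E$ is nonempty, closed and convex, and functionals take finite real values. Nonempty bounded closed convex subsets of $Q$ are called **admissible**. A functional is **solvable** on $Q$ if it attains a minimum on every admissible set. The set $Q$ is **boundedly weakly compact** if all admissible sets are weakly compact. When $Q$ has an interior point, this means that $E$ is reflexive.

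Fix $p\in Q$ and write $x_\tau=(1-\tau)x+\tau p$ for $0\le\tau\le1$. We call $f$ **regular toward** $p$ if $Q$ is a union of countably many sets $Q_k$, each satisfying

$$\limsup_{\tau\downarrow0}\ \sup_{x\in Q_k}\,[f(x_\tau)-f(x)]\le0 .$$

**Theorem 1.** *Let $f$ be continuous and solvable on $Q$. If $f$ is regular toward at least one point $p\in Q$ with $f(p)>\inf_Q f$, then $Q$ is boundedly weakly compact.*

**Corollary.** *Let $f$ be nonconstant, continuous and solvable on $Q$, and let one of the following hold:*

a) *$f$ is uniformly continuous in a neighborhood of each point of $Q$;*

b) *$\limsup_{\tau\downarrow0}\tau^{-1}[f(x+\tau(y-x))-f(x)]<+\infty$ for all $x,y\in Q$ (for instance, $f$ is Gâteaux differentiable).*

*Then $Q$ is boundedly weakly compact. In particular, if $Q=E$, then $E$ is reflexive.*

Indeed, in case b) take any nonminimal $p$ and $Q_k=\{x: f(x_\tau)-f(x)\le k\tau \text{ for } \tau\le 1/k\}$. In case a), since $Q$ is connected, some point has an admissible relative neighborhood $D$ on which $f$ is uniformly continuous and nonconstant. By Theorem 1, $D$ is weakly compact, and $D$ contains a homothetic copy of every admissible set.

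Polyak ([1], Theorem 3) obtained reflexivity for a solvable functional that is Lipschitz on bounded sets and has bounded convex sublevel sets. The corollary removes both conditions on the sublevel sets, weakens the Lipschitz condition, and admits sets $Q$ without interior.

The proof in [1] applies James's theorem [2] to a sublevel set, which is not possible here. The later nonlinear forms of James's theorem [3, 4] assume that all linear perturbations of $f$ attain a minimum, and the criteria in [5] involve whole classes of functionals. In Theorem 1 the functional is fixed and only the constraints vary. The induction in Lemma 2 below is in the spirit of James's argument, and that lemma is related to the one-sided theorems of [6, 7], but its proof uses no duality.

A bounded sequence $e_0,e_1,\dots$ is called **dispersed** if the sets $D_N=\overline{\operatorname{conv}}\{e_i:i\ge N\}$ have empty intersection. By Šmulian's theorem ([8], V.6.2), every admissible set that is not weakly compact contains such a sequence. By homothety, if $Q$ is not boundedly weakly compact, then every nonempty relatively open subset of $Q$ contains one.

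Let $P$ be the set of sequences $v=(v(0),v(1),\dots)$ with $v(i)\ge0$ and $\sum v(i)\le1$. Give $P$ the metric $\rho(u,v)=\sum2^{-i}|u(i)-v(i)|$ of coordinatewise convergence. Then $P$ is compact and its balls are convex. Put

$$d(v)=1-\sum v(i),\qquad \Delta=\{v\in P:d(v)=0\}.$$

The set $\Delta$ is dense in $P$ and closed in $\ell_1$, and on $\Delta$ the two topologies coincide. Its vertices are denoted by $\delta_0,\delta_1,\dots$. A sequence in $\Delta$ is **escaping** if it converges in $P$ to a point outside $\Delta$. Such a sequence is dispersed in $\ell_1$, since a common point of the closed convex hulls of its tails would lie in $\Delta$ and equal its coordinatewise limit.

**Lemma 1.** *If $(e_i)$ is dispersed, the map $T\mu=\sum\mu(i)e_i$ carries closed subsets of $\Delta$ onto closed subsets of $E$. In particular, $T\Delta=\overline{\operatorname{conv}}\{e_i\}$. If all $e_i\in Q$ and $f$ is solvable on $Q$, then $f\circ T$ is solvable on $\Delta$.*

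**Proof.** Let $\mu_k\in\Delta$ and $T\mu_k\to x$. We may assume that $\mu_k\to\nu$ in $P$, and it suffices to show that $\nu\in\Delta$. Suppose $d(\nu)>0$. For fixed $N$ and large $k$,

$$\Big(T\mu_k-\sum_{i<N}\mu_k(i)e_i\Big)\Big/\Big(1-\sum_{i<N}\mu_k(i)\Big)\in D_N .$$

Letting first $k$ and then $N$ tend to infinity, we find that $(x-\sum\nu(i)e_i)/d(\nu)$ lies in every $D_N$, a contradiction.

**Lemma 2.** *Let $H$ be bounded and lower semicontinuous on $\Delta$, with $\sup_{i\ge1}H(\delta_i)<H(\delta_0)$. Then there are a number $a<H(\delta_0)$, an escaping sequence $\mu_1,\mu_2,\dots$, and numbers $\tau_n\in(0,1)$, $\tau_n\to0$, such that $H(\mu_n)\to a$, while $H>a$ on the closed convex hull of the points*

$$u_0=\delta_0,\qquad u_n=(1-\tau_n)\mu_n+\tau_n\delta_0\quad(n\ge1).$$

**Proof.** Put $G(v)=\sup_{r>0}\inf\{H(\mu):\mu\in\Delta,\ \rho(\mu,v)<r\}$. The function $G$ is bounded and lower semicontinuous on $P$, and equals $H$ on $\Delta$. Since $\delta_i\to0$ in $P$, we have $G(0)<G(\delta_0)$.

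We use the following selection. Let $A\subset\Delta$ be a polytope and $v\in P$. Among the minimum points of $G$ on $\operatorname{conv}(A\cup\{v\})$, choose a point $z$ with the least value of $d$. This is possible because $d$ is affine and the polytope is finite-dimensional. If $d(z)>0$, then $z$ is the only minimum point of $G$ on $\operatorname{conv}(A\cup\{z\})$, since $d<d(z)$ at all other points of that set.

We construct $u_n\in\Delta$ and $v_n\in P\setminus\Delta$ so that, with $A_n=\operatorname{conv}\{u_0,\dots,u_n\}$, the point $v_n$ is the only minimum point of $G$ on $M_n=\operatorname{conv}(A_n\cup\{v_n\})$. Write $a_n=G(v_n)$. The selection with $A=\{\delta_0\}$ and $v=0$ gives $v_0$, and $a_0<H(\delta_0)$.

Suppose stage $n$ is complete. On the compact set $\{(1-s)w+sv_n: w\in A_n,\ 0\le s\le\frac12\}$ we have $G>a_n$. Hence there is a closed ball $V_n\subset P$ about $v_n$, of positive radius at most $2^{-n}$, such that

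$$G((1-s)w+sv)>a_n\qquad(w\in A_n,\ v\in V_n,\ 0\le s\le\tfrac12).\tag{1}$$

For $n\ge1$ the construction will place $v_n$ in the interior of $V_{n-1}$, and we also require $V_n\subset V_{n-1}$.

Choose $\tau\in(0,2^{-n})$ so that $\bar u=(1-\tau)v_n+\tau\delta_0$ is interior to $V_n$. Take $\mu^j\in\Delta$ with $\mu^j\to v_n$ and $H(\mu^j)\to a_n$. Put $u^j=(1-\tau)\mu^j+\tau\delta_0$, so that $u^j\to\bar u$. The selection applied to $\operatorname{conv}(A_n\cup\{u^j\})$ and $v_n$ gives convex combinations

$$z^j=\alpha_jv_n+\beta_ju^j+\gamma_jw_j,\qquad w_j\in A_n,\qquad G(z^j)\le a_n .$$

If $(\alpha,\beta,\gamma,w)$ is a limit point of $(\alpha_j,\beta_j,\gamma_j,w_j)$, then $z=\alpha v_n+\beta\bar u+\gamma w$ lies in $M_n$ and $G(z)\le a_n$. Thus $z=v_n$. Comparing values of $d$ gives $\alpha+\beta(1-\tau)=1$, whence $\alpha=1$. So $\alpha_j\to1$.

Fix $j$ so large that $\mu^j,u^j,z^j$ are interior to $V_n$, that $\alpha_j>1-2^{-n-2}$, and that $|H(\mu^j)-a_n|<2^{-n}$. Set $\mu_{n+1}=\mu^j$, $\tau_{n+1}=\tau$, $u_{n+1}=u^j$ and $v_{n+1}=z^j$. This completes the induction, and

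$$a_{n+1}\le a_n,\qquad \|v_{n+1}-v_n\|_1\le2^{-n-1},\qquad d(v_{n+1})\ge(1-2^{-n-2})\,d(v_n).$$

Therefore $a_n$ decreases to a number $a$, and $v_n$ converges in $\ell_1$ to a point $v$ with $d(v)>0$. Both $\mu_n$ and $u_n$ converge to $v$ in $P$, and $H(\mu_n)\to a$.

By Lemma 1, every point of the closed convex hull of the $u_k$ has the form $\sum\lambda(k)u_k$ with $\lambda\in\Delta$. Choose $n$ with $\sum_{k>n}\lambda(k)\le\frac12$. All $u_k$ with $k>n$ lie in the closed convex set $V_n$, so (1) gives $H(\sum\lambda(k)u_k)>a_n\ge a$.

**Proof of Theorem 1.** We first localize. Call a relatively open convex set $U\subset Q$ *monotone* if $f(x_\tau)\le f(x)$ whenever $x,x_\tau\in U$. Let $S$ be the closed set of points of $Q$ lying in no monotone set.

If $x_s\notin S$ for $0\le s<\tau$, then $s\mapsto f(x_s)$ is locally nonincreasing on $[0,\tau)$, and so $f(x_\tau)\le f(x)$ by continuity. Since $p$ is not a minimum point, it follows that $S\ne\emptyset$.

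By continuity we may take the $Q_k$ closed. Baire's theorem gives an index $k$ and a relatively open convex $U$ with $\emptyset\ne S\cap U\subset Q_k$. Put

$$\omega(\tau)=\sup\{f(y_\sigma)-f(y):y\in Q_k,\ 0\le\sigma\le\tau\}.$$

Then $\omega$ is nonnegative and nondecreasing, $\omega(\tau)\to0$ as $\tau\to0$, and

$$f(x_\tau)\le f(x)+\omega(\tau)\qquad(x,x_\tau\in U).\tag{2}$$

Indeed, only the case where $x_s\in S$ for some $s<\tau$ needs checking. For the least such $s$ we have $f(x_s)\le f(x)$, $x_s\in Q_k$, and $x_\tau=(x_s)_\sigma$ with $\sigma=(\tau-s)/(1-s)\le\tau$.

Since $U$ is not monotone, there are $q$ and $\eta\in(0,1]$ with $q,q_\eta\in U$ and $f(q)<f(q_\eta)$. Choose numbers $c<c'$ and an admissible relative neighborhood $D$ of $q$ such that

$$y,\,y_\eta\in U,\qquad f(y)<c<c'<f(y_\eta)\qquad(y\in D).$$

Suppose that $Q$ is not boundedly weakly compact. Take a dispersed sequence $e_1,e_2,\dots$ in $D$, put $e_0=p$, and define $T$ as in Lemma 1. If $\mu(0)=s\le\eta$, then $T\mu=y_s\in U$ for some $y\in D$. Define

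$$H(\mu)=\begin{cases}\max\{c,\min\{f(T\mu),c'\}\},&\mu(0)\le\eta,\\ c',&\mu(0)\ge\eta.\end{cases}$$

The two formulas agree when $\mu(0)=\eta$, so $H$ is continuous. Also $H(\delta_0)=c'$, and $H(\delta_i)=c$ for $i\ge1$. Lemma 2 supplies $a\in[c,c')$ and $\mu_n,\tau_n,u_n$. Let

$$C=\{\mu\in\overline{\operatorname{conv}}\{u_n\}:\mu(0)\le\eta\}.$$

On $C$ we have $H>a\ge c$, and hence $f\circ T\ge H>a$.

For large $n$ we have $H(\mu_n)+\omega(\tau_n)<c'$. Then $\mu_n(0)<\eta$ and $f(T\mu_n)\le H(\mu_n)$. The segment $[\mu_n,u_n]$ cannot reach the set $\mu(0)=\eta$, because $f\circ T>c'$ there, contrary to (2). Thus $u_n\in C$, and (2) gives

$$f(Tu_n)\le H(\mu_n)+\omega(\tau_n)\to a.$$

So the infimum of $f\circ T$ on the closed convex set $C$ is $a$ and is not attained. This contradicts Lemma 1.

We turn to unique minima. A functional is **strictly quasiconvex** if $f((x+y)/2)<\max\{f(x),f(y)\}$ for $x\ne y$. If it is also lower semicontinuous, its sublevel sets are closed and convex, so it is weakly lower semicontinuous. The strict inequality then holds at every inner point of $[x,y]$.

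**Theorem 2.** *A continuous functional on $Q$ has exactly one minimum point on every admissible set if and only if it is strictly quasiconvex and $Q$ is boundedly weakly compact. In that case all minimizing sequences on admissible sets converge weakly.*

In ([1], Theorem 2) reflexivity is a hypothesis, whereas here it is part of the criterion. That theorem is stated for lower semicontinuous functionals, but its necessity part requires more. The function equal to $\arctan t$ for $t\ne0$ and to $-2$ at $t=0$ is lower semicontinuous and has a unique minimum on every segment, yet it is not quasiconvex.

**Lemma 3.** *If some lower semicontinuous strictly quasiconvex functional $f$ is solvable on $Q$, then $Q$ is boundedly weakly compact.*

**Proof.** Suppose an admissible set $D$ is not weakly compact. Let $M=\sup_Qf\le+\infty$, and choose $q$ with $f(q)<M$. Then $f<M$ on $D'=(D+q)/2$. By Baire's theorem there is $c<M$ such that $f\le c$ on a nonempty relatively open part of $D'$. This part contains a dispersed sequence $e_1,e_2,\dots$. Choose $e_0\in Q$ with $f(e_0)>c$.

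Apply Lemma 2 to the function $H$ equal to $0$ where $f\circ T\le c$ and to $1$ elsewhere. Necessarily $a=0$. After discarding finitely many of the $\mu_n$, we have $f(T\mu_n)\le c$ for all $n\ge1$, while $f\circ T>c$ on $\overline{\operatorname{conv}}\{u_n:n\ge0\}$. For $\lambda\in\Delta$ put

$$R\lambda=\lambda(0)\delta_0+\sum_{n\ge1}\lambda(n)\mu_n,\qquad \Phi(\lambda)=f(TR\lambda),\qquad l(\lambda)=\lambda(0)-\sum_{n\ge1}\frac{\tau_n\lambda(n)}{1-\tau_n}.$$

By Lemma 1, applied twice, $\Phi$ is solvable on $\Delta$. Moreover,

$$R\lambda=l(\lambda)u_0+\sum_{n\ge1}\frac{\lambda(n)}{1-\tau_n}\,u_n,$$

and these coefficients sum to one. Hence $\Phi>c$ on $\{l>0\}$, whereas $\Phi(\delta_n)\le c$ for $n\ge1$.

The number $b=\inf\{\Phi(\lambda):l(\lambda)>0\}$ is not attained, because a small step toward $\delta_1$ keeps $l$ positive and strictly decreases $\Phi$. Take $w_k$ with $l(w_k)>0$ and $\Phi(w_k)\to b$. Since $l(\delta_n)\to0$, there are increasing indices $n_k$ such that $l$ is positive at

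$$\lambda_k=(1-1/k)\delta_{n_k}+w_k/k.$$

The sequence $\lambda_k$ is escaping, so by Lemma 1 its closed convex hull lies in $\{l>0\}$. On this hull $\Phi>b$, although $\Phi(\lambda_k)\le\Phi(w_k)\to b$. This contradicts the solvability of $\Phi$.

**Proof of Theorem 2.** Sufficiency follows, as in [1], from weak lower semicontinuity and weak compactness. The unique minimum point is then the only weak cluster point of a minimizing sequence.

For necessity, by Lemma 3 it is enough to prove strict quasiconvexity. If it fails for some $x\ne y$, then the maximum of $f$ on $[x,y]$ is attained at an inner point $w$. By uniqueness of minima, $f$ is constant on neither $[x,w]$ nor $[w,y]$. Choose $c<f(w)$ exceeding some value of $f$ on each of these segments. Consider the component of $[x,y]\cap\{f>c\}$ containing $w$. On its closure the minimum is attained at both ends, a contradiction.

The next result is an existence theorem that requires no reflexivity.

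**Theorem 3.** *On every separable Banach space there is a bounded continuous functional $f$ with the following property. On each nonempty closed convex set, bounded or not, $f$ attains its minimum, the minimum points form a norm-compact set, and every minimizing sequence has a norm-convergent subsequence.*

Thus regularity cannot be omitted from Theorem 1. Nor can uniqueness in Theorem 2 be replaced by relative compactness of all minimizing sequences.

A norm $N$ is **locally uniformly rotund** (LUR) if $2N(x)^2+2N(y_k)^2-N(x+y_k)^2\to0$ implies $y_k\to x$. This expression is nonnegative for every norm. Hence the quadratic mean of an LUR norm and any equivalent norm is LUR. By Kadec's theorem ([9], Ch. II), every separable Banach space has an equivalent LUR norm, and we take $\|\cdot\|$ to be one. By a *body* we mean the closed unit ball of an equivalent norm. We write $K\prec L$ for $K\subset\operatorname{int}L$.

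**Lemma 4.** *Let $K\prec L$ be bodies, with $K$ LUR, and let $\varepsilon>0$. There is an LUR body $K'$ such that $K\prec K'\prec L$ and $(x+y)/2\in\operatorname{int}K$ whenever $x,y\in K'$ and $\|x-y\|\ge\varepsilon$.*

**Proof.** Let $N$ be the norm of $K$. For every $u$ with $N(u)=1$ there is $\theta(u)\in(0,1)$ such that

$$N(x-u)<\theta(u),\quad N(y)\le N(x),\quad N(x+y)\ge2\quad\Longrightarrow\quad\|x-y\|<\varepsilon .$$

Otherwise there would be counterexamples with $x_k\to u$, and the LUR property would force $y_k\to u$.

Let $U$ be the union of $\operatorname{int}K$ and all the balls $\{x:N(x-u)<\theta(u)\}$. It is open and contains $K$. If $x,y\in U$ and $\|x-y\|\ge\varepsilon$, we may assume $N(y)\le N(x)$, and then $N(x+y)<2$.

For $N(u)=1$, let $\eta(u)$ be half the $N$-distance from $u$ to $E\setminus U$. Choose $l_u\in E^*$ with $|l_u|\le N$ and $l_u(u)=1$. Put

$$W=\{x\in L:|l_u(x)|\le1+\eta(u)\text{ for all }u\}.$$

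If $x\in W\setminus K$ and $u=x/N(x)$, then $N(x-u)=l_u(x)-1\le\eta(u)$. Thus $W\subset U$.

Next, $\inf_u[1+\eta(u)-|l_u(x)|]>0$ for every $x\in K$. Otherwise, replacing $x$ by $-x$ if necessary, we would have $\eta(u_k)\to0$ and $l_{u_k}(x)\to1$ along some sequence. Then $N(x+u_k)\to2$, so $u_k\to x$. This is impossible because $\eta$ is continuous and positive. Hence $K\prec W$.

The unit ball of the quadratic mean of the norms of $K$ and $W$ is the required body.

**Proof of Theorem 3.** Assume $E\neq\{0\}$. Call a sequence *separated* if its mutual distances have a positive lower bound. We construct a bounded continuous $f$ such that

$$(x_n)\text{ separated},\ \ f(x_n)\to m\quad\Longrightarrow\quad f\Big(\frac{x_i+x_j}2\Big)<m\ \text{ for some }i\ne j.\tag{3}$$

A minimizing sequence on a convex set then has no separated subsequence, so it is totally bounded. All assertions of the theorem follow.

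We first build a function on the unit ball $B$ by Urysohn's method. We attach an LUR body $K_a$ to each dyadic $a\in[0,1]$, and a body $L_I$ to each dyadic interval $I=[a,a')$, so that $K_a\prec L_I\subset K_{a'}$. Start with $K_0=B/2$ and $K_1=L_{[0,1)}=B$. If $I=[a,a')$ has midpoint $b$, apply Lemma 4 twice with $\varepsilon=b-a$. The pair $K_a\prec L_I$ gives a body that we take as both $K_b$ and $L_{[a,b)}$. The pair $K_b\prec L_I$ then gives $L_{[b,a')}$.

By construction, $K_a\prec K_b$ for $a<b$, and $K_b\subset L_{[a,a')}$ for all dyadic $b<a'$. Consequently

$$\varphi(x)=\inf\{a:x\in K_a\}$$

is continuous on $B$. It vanishes on $B/2$ and equals $1$ on the unit sphere. It also has the following property.

(∗) *If $(x_n)\subset B$ is separated and $\varphi(x_n)\to m$, then $(x_i+x_j)/2\in\operatorname{int}K_a$ for some $i\ne j$ and some dyadic $a\le m$.*

For $m=1$, take $a=1$ and use the strict convexity of $B$. For $m<1$, take a dyadic interval $I=[a,a')$ containing $m$, of length less than both $1$ and the separation constant. Then $x_n\in L_I$ for large $n$, and the choice of $L_I$ gives (∗).

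Now we superpose small copies of $\varphi$. They are indexed by the tree of finite sequences $t$ of positive integers, where $|t|$ denotes length. Fix numbers $d_t>0$ with $\sum_t d_t\le1$. For the root put $B_\emptyset=E$ and $g_\emptyset=0$. The root has one *cell*, namely $E$, of *height* $0$.

Every other node $t$ will have a closed ball $B_t=y_t+r_tB$ with $0<r_t\le2^{-|t|}$, a number $h_t$, and the function

$$g_t(x)=h_t-d_t\big[1-\varphi((x-y_t)/r_t)\big],\qquad x\in B_t .$$

Its cells are the open sets $y_t+r_t\operatorname{int}K_a$, for dyadic $a\in[0,1]$, with heights $h_t-d_t(1-a)$. On each cell, $g_t$ does not exceed the height.

Suppose $t$ has been constructed. By separability, each of its cells contains a sequence of closed balls, of radii at most $2^{-|t|-1}$, whose concentric balls of half the radius cover that cell. Assign all these balls to the children $s$ of $t$, and let $h_s$ be the height of the cell from which $B_s$ was taken. Then $B_s\subset B_t$, and

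$$g_t\le h_s\le g_s+d_s\ \text{ on }B_s,\qquad g_s=h_s\ \text{ on the boundary of }B_s.\tag{4}$$

Define

$$f(x)=\inf\{g_t(x):x\in B_t\}.$$

Since $g_s=h_s-d_s$ on the half-sized ball, *at each point of a cell, $f$ is strictly less than the height of that cell.* Together with (4), this gives $-1\le f<0$.

For a finite subtree $\Sigma$ containing the root, let $f_\Sigma$ be the same infimum taken over $t\in\Sigma$. Adding nodes one at a time and using (4) on the boundary of each new ball, we see that $f_\Sigma$ is continuous. Also $0\le f_\Sigma-f\le\sum_{s\notin\Sigma}d_s$ by (4). Hence $f$ is continuous.

To prove (3), choose nodes $t_n$ with $x_n\in B_{t_n}$ and $g_{t_n}(x_n)<f(x_n)+1/n$. A node that is an initial segment of $t_n$ for infinitely many $n$ has infinitely many $x_n$ in its ball. Since $(x_n)$ is separated, the lengths of such nodes are bounded. Let $t$ be one of maximal length, and keep only those $n$ for which $t_n$ extends or equals $t$.

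Each proper extension of $t$ is an initial segment of only finitely many $t_n$. Since $\sum d_s<\infty$, the sum of $d_s$ along the path from $t$ (excluded) to $t_n$ tends to zero. By (4),

$$f(x_n)\le g_t(x_n)\le g_{t_n}(x_n)+o(1),$$

so $g_t(x_n)\to m$. If $t$ is the root, then $m=0$, and (3) follows from $f<0$. Otherwise (∗) places some midpoint $(x_i+x_j)/2$ in a cell of $t$ of height at most $m$. At that point $f<m$, which proves (3).

Lemma 3 also strengthens Polyak's theorem on strong convergence. Following [1], we call $f$ **uniformly quasiconvex** on $Q$ if, for some function $\psi$ positive on $(0,\infty)$,

$$f((x+y)/2)\le\max\{f(x),f(y)\}-\psi(\|x-y\|)\qquad(x,y\in Q,\ x\ne y).$$

**Theorem 4.** *Let $f$ be lower semicontinuous and uniformly quasiconvex on $Q$, and fix $x_0\in Q$. Then $Q$ is boundedly weakly compact. The functional attains its minimum on $Q$ if and only if it is bounded below on each ray in $Q$ issuing from $x_0$. In that case the minimum point is unique and all minimizing sequences converge to it in norm.*

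**Proof.** Applying the defining inequality to a concentric subsegment of length $\varepsilon$, we may replace $\psi(\|x-y\|)$ by $\psi(\varepsilon)$ whenever $\|x-y\|\ge\varepsilon$. Hence, on any closed convex set where $f$ is bounded below, minimizing sequences are Cauchy and converge to a unique minimum point. This is ([1], Theorem 4).

By lower semicontinuity, $f$ is bounded below on an admissible relative neighborhood $D$ of $x_0$. Thus $f$ is solvable on $D$. By Lemma 3, $D$ is weakly compact, and so $Q$ is boundedly weakly compact.

If the set $\{f\le f(x_0)\}$ is bounded, it is weakly compact, and the minimum is attained. Otherwise it contains points $x_0+L_nz_n$ with $\|z_n\|=1$ and $L_n\to\infty$. Since $s$ is the midpoint of $s-1$ and $s+1$, induction on $k$ gives

$$f(x_0+sz_n)\le f(x_0)-k\psi(2)\qquad(k\le s\le L_n-k).$$

As $x_0+z_n\in Q$ for large $n$, a subsequence of $z_n$ converges weakly to some $z$. Then $x_0+kz\in Q$ and $f(x_0+kz)\le f(x_0)-k\psi(2)$ for all $k$. So $z\ne0$, and $f$ is unbounded below on a ray. The necessity of the ray condition is evident.

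In particular, no lower bound need be assumed when $Q$ is bounded. Theorem 4 also removes reflexivity from the existence theorem of Nam and Sharkansky for lower semicontinuous strongly quasiconvex functionals ([10], Theorem 5.1), since these functionals are coercive ([10], Theorem 4.2). For the corresponding existence result in Hadamard spaces, see [11].

We end with a variational problem of linear growth:

$$f(u)=\int_0^1F(x(t),u(t),t)\,dt,\qquad x(t)=x(0)+\int_0^tu(s)\,ds,\qquad u\in L_1(0,1).$$

Here $x(0)$ is fixed and the right end is free. The integrand $F$ is continuous, and Lipschitz in $(x,u)$ uniformly in $t$. Let $a,b$ be finite measurable functions, and suppose that $Q=\{u\in L_1:a\le u\le b\text{ a.e.}\}$ contains some $u^0$.

**Theorem 5.** *Suppose that $f$ is not constant on $Q$. If the problem has a solution on every admissible subset of $Q$, then $b-a\in L_1$. If $F$ is convex in $u$, the converse also holds.*

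**Proof.** The functional $f$ is Lipschitz, so solvability makes $Q$ boundedly weakly compact by the corollary. Suppose $b-a\notin L_1$, say $\int(b-u^0)\,dt=\infty$; the other case is symmetric. There are disjoint sets $A_n$ with $\int_{A_n}(b-u^0)\,dt=1$. The functions $u^0+(b-u^0)\chi_{A_n}$ form a bounded sequence in $Q$ that is not uniformly integrable. This contradicts the Dunford–Pettis criterion ([8], IV.8), by which a bounded subset of $L_1(0,1)$ is relatively weakly compact exactly when it is uniformly integrable.

Conversely, if $b-a\in L_1$, then $Q$ is weakly compact by the same criterion. If $u_n\to u$ weakly, then $x_n\to x$ pointwise and boundedly, so $f(u_n)-\int_0^1F(x,u_n,t)\,dt\to0$. For fixed $x$, the last integral is a continuous convex functional of $u_n$. Hence $f$ is weakly sequentially lower semicontinuous and attains its minimum on each admissible set.
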